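\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:\/}}{{\hfill$\blacksquare$\vspace{.1in}}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{{\bf Strategy-proof Job Matching with Participation Constraints beyond Submodularity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study job matching with $n$ privately informed workers and firms whose utilities are known and weakly increasing. A mechanism is strongly individually rational (SIR) if no worker wants to quit and no firm wants to dismiss any group of its workers. Bikhchandani and Mishra show that submodularity makes the VCG mechanism SIR. We give results for all firm utilities. Call a mechanism $(\alpha,\beta)$-efficient if its expected surplus is at least the first-best surplus with outputs multiplied by $\alpha$ and disutilities by $\beta$. For every market with a rich type domain, we find the least $\beta\ge1$ at which a deterministic, strategy-proof, SIR mechanism can be $(1,\beta)$-efficient. Full efficiency is possible on a class strictly larger than the submodular one. Under weak substitutes the least $\beta$ can be $n-1$, yet a mechanism that is strategy-proof in expectation and SIR ex post is $(1-\delta,(1+\ln n)/\delta)$-efficient, for any given $\delta\in(0,1)$. If, in addition, types are one-dimensional, the best worst-case $\alpha$ for randomized mechanisms is exactly $\beta(1-e^{-1/\beta})$.
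\end{abstract}

\section{Introduction}

In the labor market of \cite{KC82}, firms hire teams of workers, every worker holds at most one job, and payoffs are quasilinear in salaries. Following \cite{BM26}, we suppose that the designer knows what each team is worth to each firm but must elicit the workers' disutilities. The mechanism has to respect the participation constraints of firms. Individual rationality (IR) asks that nobody make a loss. Strong individual rationality (SIR) asks, in addition, that no firm gain by dismissing part of its team.

\cite{BM26} characterize IR of the VCG mechanism by a weak substitutes condition on firm utilities, and SIR by submodularity. An $n$-worker version of their Example~2 shows how far apart the two requirements are.

\begin{example}\label{ex:one}
{\rm A single firm faces $n\ge3$ workers. The whole workforce is worth $n$, and every other nonempty team is worth $n-1$. Weak substitutes holds. When all disutilities are zero, the VCG mechanism assigns everyone to the firm at a salary of 1, and the firm breaks even. It would earn $n-2$ by dismissing all but one worker.}\hfill$\square$
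\end{example}

We ask how much surplus a strategy-proof, SIR mechanism can guarantee when utilities are not submodular. A mechanism is $(\alpha,\beta)$-efficient if its expected surplus is always at least $\alpha$ times the output, less $\beta$ times the disutility, of every matching. Efficiency is the case $\alpha=\beta=1$. The answers depend on two ratios, $\kappa\le\sigma$, computed from firm utilities. Weak substitutes means $\kappa=1$, and submodularity implies $\sigma=1$.

Our first result concerns deterministic, strategy-proof mechanisms on the rich type domain of \cite{BM26}. In every market, $(1,\beta)$-efficiency is compatible with IR if and only if $\beta\ge\kappa$, and with SIR if and only if $\beta\ge\sigma$. The second statement is new even at $\beta=1$. Submodularity is needed if the VCG mechanism is to be SIR however ties are broken. It is not needed for the existence of an efficient, strategy-proof, SIR mechanism. Such a mechanism exists exactly when each utility arises from a submodular function under a downward-closed constraint on the teams that can be put to work.

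In Example~\ref{ex:one}, $\sigma=n-1$, and we show that randomization can at best halve this multiplier as long as $\alpha=1$. Our second result is that giving up a small fraction $\delta$ of output removes the dependence on $\sigma$. In every market there is a mechanism that is strategy-proof in expectation, SIR with probability one, and $(1-\delta,(1+\kappa\ln n)/\delta)$-efficient. Thus the ratio that governs IR also governs SIR, up to a logarithmic factor.

Our third result assumes one-dimensional private information, which is automatic when there is one firm. The logarithm then disappears, and we find the exact worst-case trade-off between $\alpha$ and $\beta$ for randomized mechanisms, for each bound on $\kappa$. Under weak substitutes and at $\beta=1$, the best $\alpha$ is $1-1/e$, whereas IR alone permits $\alpha=1$. We do not determine the exact trade-off for multidimensional types. We do show that, at $\alpha=9/10$, a logarithmic multiplier is unavoidable for VCG-based mechanisms.

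Our efficiency criterion comes from \cite{SVW17}. \cite{DKM24} apply it to procurement by one buyer who must not make a loss. Their buyer has a submodular utility, so full efficiency is feasible and their concern is computation. We impose no limits on computation, and our losses come from incentives and participation alone. \cite{Y26} retains efficiency and finds the subsidy that it requires in networks where each agent trades at most once. For the stronger requirement that the outcome be a competitive equilibrium, \cite{BIK25} show that strategy-proofness requires gross substitutes.

Several of our tools have precedents. \cite{DO17} run the VCG mechanism on a modified objective in order to cover costs. \cite{BKS10} and \cite{WS12} perturb reports at random and make payments that are correct only in expectation, so as to call an allocation rule just once. Our second mechanism borrows that idea. What is new is a perturbation of firm utilities under which every realized list of salaries is SIR. Our third mechanism selects a team and then prunes it. Its incentive argument is the one that \cite{BCGL12} use for budget-feasible procurement. Sharing a fixed fraction of the buyer's utility to protect the buyer's payoff also appears in \cite{BHM25}.

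Section~\ref{se:mdl} sets out the model, and Section~\ref{se:esp} defines the properties of mechanisms. The three theorems are in Section~\ref{se:ir}. Section~\ref{se:di} discusses the logarithmic factor and stability. Proofs omitted from the text are in the appendices.

\section{The model}\label{se:mdl}

There is a set $F$ of $m$ firms and a set $W$ of $n$ workers. Firm $f$ has a commonly known, weakly increasing utility function $u_f:2^W\to\Re_+$ with $u_f(\emptyset)=0$. Worker $w$ privately knows her disutility $c_w(f)\ge0$ from each firm $f$, and $c_w(\emptyset)=0$. Her type $c_w$ lies in ${\cal D}\subseteq\Re^m_+$, and $c$ denotes a profile of types. Except in Theorem~\ref{th:one}(i), we keep the following assumption of \cite{BM26}.

\medskip\noindent
{\sc Domain Assumption:} $\cal D$ is convex and contains $[0,\overline u]^m$, where $\overline u=\max_f u_f(W)$.

\medskip
A {\bf matching} $\mu$ gives the firms disjoint teams $\mu(f)\subseteq W$. The employer of $w$ is $\mu(w)$, with $\mu(w)=\emptyset$ if she has none. The {\bf output} and {\bf disutility} of $\mu$ are
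\[
U(\mu):=\sum_{f\in F}u_f(\mu(f)),\qquad C(\mu;c):=\sum_{w\in W}c_w(\mu(w)),
\]
and its {\bf surplus} is their difference. We write $C(\mu)$ when the profile is clear. For a set function $h$ and $D\subseteq S$, the {\bf marginal product} of $D$ is $\partial_D h(S):=h(S)-h(S\setminus D)$. We write $\partial_w$ for $\partial_{\{w\}}$.

\section{Approximately Efficient and Strategy-proof Implementation}\label{se:esp}

An {\bf outcome} $(\mu,p)$ consists of a matching and salaries $p(w)\ge0$, paid by the employer, with $p(w)=0$ for unmatched workers. Let $p(D):=\sum_{w\in D}p(w)$. The outcome is {\bf individually rational (IR)} at $c$ if $p(w)\ge c_w(\mu(w))$ for all $w$ and $p(\mu(f))\le u_f(\mu(f))$ for all $f$. It is {\bf strongly individually rational (SIR)} if, in addition,
\begin{align}\label{eq:sir}
p(D)\le\partial_D u_f(\mu(f))\qquad\forall\,D\subseteq\mu(f),\ \forall\,f\in F.
\end{align}
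The firm's IR constraint is the case $D=\mu(f)$ of (\ref{eq:sir}).

A {\bf mechanism} maps reported profiles, measurably, to lotteries over outcomes. It is {\bf deterministic} if every lottery is degenerate. It is IR (or SIR) if, at every profile, its outcome is IR (or SIR) with probability one. Thus workers may quit, and firms may dismiss workers, after seeing the result of the lottery.

A mechanism is {\bf strategy-proof in expectation} if truthful reporting maximizes $\E[p(w)-c_w(\mu(w))]$ for each worker, whatever the others report. A deterministic mechanism with this property is {\bf strategy-proof}. A fixed lottery over such deterministic mechanisms is {\bf universally strategy-proof}.

For $\alpha\le1\le\beta$, a mechanism is {\bf $(\alpha,\beta)$-efficient} if, at every profile, its matching $\mu$ satisfies
\begin{align}\label{eq:eff}
\E\big[U(\mu)-C(\mu)\big]\ge\alpha\,U(\nu)-\beta\,C(\nu)\qquad\text{for every matching }\nu.
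\end{align}

\subsection{The VCG Mechanism with Modified Utilities}

Let $h=(h_f)_{f\in F}$ be set functions, not necessarily increasing, that do not depend on the reports. Define
\[
V:=\max_\mu\Big[\sum_{f\in F}h_f(\mu(f))-C(\mu)\Big],
\]
and let $V_{-w}$ be the same maximum over matchings that leave $w$ unmatched. The {\bf VCG mechanism for $h$} selects the first maximizer $\mu$ in a fixed order on matchings. We use an order in which matchings that employ fewer workers come first. The salaries are
\[
p^*(w):=c_w(\mu(w))+V-V_{-w},
\]
which is zero for an unmatched worker. The following facts are standard and are proved in Appendix~\ref{ap:A}.

\bigskip\noindent
{\bf Lemma A:} {\it (i) The VCG mechanism for $h$ is strategy-proof, and
\[
c_w(f)\le p^*(w)\le\partial_w h_f(\mu(f))\qquad\forall\,w\in\mu(f).
\]
(ii) Take an IR mechanism that is strategy-proof in expectation. Let $c_w(f)=x$ vary over an interval $[a,b]$ within the domain, with all other disutilities fixed. If $q(x)$ is the probability that $f$ employs $w$, then the expected payoff of $w$ at $x=a$ is at least $\int_a^b q(x)\,dx$.}

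\section{Participation Constraints for Firms}\label{se:ir}

Let $u$ be a firm's utility function. Its {\bf weak substitutes ratio} $\kappa(u)$ is the least number $\kappa\ge1$ such that
\begin{align}\label{eq:kappa}
\sum_{w\in S}\partial_w u(S)\le\kappa\,u(S)\qquad\forall\,S\subseteq W.
\end{align}
The function satisfies {\bf weak substitutes} if $\kappa(u)=1$. Call a team $S$ {\bf lean} if $\partial_wu(S)>0$ for every $w\in S$. The {\bf strong substitutes ratio} $\sigma(u)$ is the least number $\sigma\ge1$ such that
\begin{align}\label{eq:sigma}
\sum_{w\in D}\partial_w u(S)\le\sigma\,\partial_Du(S)\qquad\text{for all lean $S$ and all }D\subseteq S.
\end{align}
Both ratios are at most $n$. For a market, put $\kappa:=\max_f\kappa(u_f)$ and $\sigma:=\max_f\sigma(u_f)$.

A function $h$ is {\bf submodular} on a nonempty, downward-closed family ${\cal R}\subseteq2^W$ if $\partial_wh(T)\ge\partial_wh(S)$ whenever $w\in T\subseteq S\in\cal R$. Call $u$ {\bf constrained submodular} if, for some such $\cal R$ and $h$,
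\begin{align}\label{eq:cs}
u(S)=\max\{h(T):T\subseteq S,\ T\in{\cal R}\}\qquad\forall\,S\subseteq W.
\end{align}
The family $\cal R$ may describe, for instance, limits on equipment or workers who cannot work together.

\begin{lemma}\label{lm:lean}
(i) If the inequality in (\ref{eq:kappa}) holds for all lean teams, it holds for all teams. Hence $\kappa(u)\le\sigma(u)$. (ii) $\sigma(u)=1$ if and only if $u$ is constrained submodular.
\end{lemma}

The two ratios are exactly the multipliers that the two participation constraints require of deterministic mechanisms.

\begin{theorem}\label{th:exact}
Fix any market and any $\beta\ge1$.
\begin{enumerate}
\item[(i)] A deterministic, strategy-proof, IR, $(1,\beta)$-efficient mechanism exists if and only if $\kappa\le\beta$.
\item[(ii)] A deterministic, strategy-proof, SIR, $(1,\beta)$-efficient mechanism exists if and only if $\sigma\le\beta$.
\item[(iii)] If an SIR, $(1,\beta)$-efficient mechanism is strategy-proof in expectation, then $\sigma\le2\beta$. If also $\beta=1$, then $\sigma=1$.
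\end{enumerate}
In particular, an efficient, strategy-proof, SIR mechanism exists if and only if every $u_f$ is constrained submodular.
\end{theorem}

\begin{proof}
{\sc Sufficiency.} Use the VCG mechanism for $h_f=u_f/\beta$. Its matching $\mu$ satisfies
\[
U(\mu)-C(\mu)\ge U(\mu)-\beta C(\mu)\ge U(\nu)-\beta C(\nu)\qquad\forall\,\nu.
\]
By Lemma~A(i), it is strategy-proof and $c_w(f)\le p^*(w)\le\partial_wu_f(\mu(f))/\beta$ for $w\in\mu(f)$. If $\kappa\le\beta$, then (\ref{eq:kappa}) gives IR. Every team $\mu(f)$ is lean, because removing a worker with zero marginal product would give a maximizer that employs fewer workers. So if $\sigma\le\beta$, then (\ref{eq:sigma}) gives (\ref{eq:sir}).

\medskip\noindent
{\sc Necessity.} Take an IR, $(1,\beta)$-efficient mechanism that is strategy-proof in expectation. Fix a firm $f$ and a nonempty team $S$ that is lean for $u_f$. Let $c^0$ be the profile in which members of $S$ have disutility 0 at $f$ and every other disutility is $\overline u$. A firm that employs someone at disutility $\overline u$ generates no positive surplus. Since $S$ is lean, the maximum surplus $u_f(S)>0$ is attained only if $\mu(f)=S$. By (\ref{eq:eff}), $\mu(f)=S$ with probability one at $c^0$.

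Fix $w\in S$ and put $d=\partial_wu_f(S)$. Raise $c_w(f)$ to $x\in[0,d/\beta)$, and let $q(x)$ be the probability that $f$ employs $w$. The surplus is at most $u_f(S)-x$ when $f$ employs $w$, and at most $u_f(S)-d$ otherwise. Apply (\ref{eq:eff}) to the matching that assigns $S$ to $f$ and employs nobody else. It gives $q(x)x+(1-q(x))d\le\beta x$, so
\[
q(x)\ge\frac{d-\beta x}{d-x}\ge1-\frac{\beta x}{d}>0.
\]
If the mechanism is deterministic, or if $\beta=1$, this forces $q(x)=1$. By Lemma~A(ii), the expected salary of each $w\in S$ at $c^0$ is then at least $\partial_wu_f(S)/\beta$. In all cases it is at least $\partial_wu_f(S)/(2\beta)$.

Substituting these bounds in the expectation of (\ref{eq:sir}) at $c^0$ proves necessity in (ii) and proves (iii). Substituting them in the firm's IR constraint, and using Lemma~\ref{lm:lean}(i), proves necessity in (i). The last sentence of the theorem follows from Lemma~\ref{lm:lean}(ii).
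\end{proof}

At $\beta=1$, part (i) recovers the weak substitutes characterization in Theorem~1 of \cite{BM26}. The next example compares part (ii) with their Theorem~2.

\begin{example}\label{ex:cs}
{\sc Constrained submodularity is strictly weaker than submodularity.}\\
{\rm Each of three workers produces one unit, but $w_3$ cannot work alongside the others:
\[
u(S)=\max\big\{|S\cap\{w_1,w_2\}|,\ |S\cap\{w_3\}|\big\}.
\]
This function is constrained submodular. It is not submodular, since $\partial_{w_1}u(\{w_1,w_3\})=0<1=\partial_{w_1}u(W)$. At zero disutilities, both $W$ and $\{w_1,w_2\}$ are efficient teams, and the VCG salaries are $(1,1,0)$. Given $W$, the firm prefers to keep only $w_3$. Given $\{w_1,w_2\}$, it gains nothing from dismissals.}\hfill$\square$
\end{example}

The necessity argument of \cite{BM26} selects the team $W$ in this example. Their Theorem~2 therefore describes when {\sl every} tie-breaking rule makes the VCG mechanism SIR.

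Next, we allow $\alpha<1$. Fix $\beta\ge1$. The {\bf random discount mechanism} draws independent numbers $s_w\in[0,1)$, $w\in W$, with $\Pr[s_w\le t]=t^{1/\beta}$. Let
\[
\rho(T):=\prod_{w\in T}(1-s_w).
\]
The mechanism selects the matching of the VCG mechanism for $h_f(T)=\rho(T)u_f(T)/\beta$. It does not use the VCG salaries. Instead, a worker $w$ in the team $T=\mu(f)$ is paid
\begin{align}\label{eq:pay}
p(w):=c_w(f)+s_w\,\rho(T\setminus w)\,u_f(T).
\end{align}
To interpret this, imagine that each worker $w$ is absent with probability $s_w$ and that any absence destroys the team's output. The matching is chosen as though this risk were real. A worker's bonus is her team's output times the probability that she alone is absent.

\begin{theorem}\label{th:disc}
In every market and for every $\beta\ge1$, the random discount mechanism is strategy-proof in expectation, SIR, and $(\alpha,\beta)$-efficient with
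\[
\alpha=\frac{\beta}{\beta+1}\,n^{-\kappa/\beta}\ \ge\ 1-\frac{1+\kappa\ln n}{\beta}.
\]
\end{theorem}

\begin{proof}
{\sc Strategy-proofness.} Fix any reports, a worker $w$, and the draws $s_{-w}$. Let $V(t)$ be the maximum of the objective when $s_w=t$. Put $a(t)=\rho(T\setminus w)u_f(T)$ if the matching selected at $t$ places $w$ in the team $T$ of firm $f$, and $a(t)=0$ if it leaves her unmatched. As $V$ is the maximum of finitely many affine functions, $V'(t)=-a(t)/\beta$ at all but finitely many $t$.

At $t=1$, a team containing $w$ has modified utility zero, so dissolving it does not lower the objective. Hence $V(1)=V_{-w}$. Taking expectations over $s_w$,
\[
\E\big[V(s_w)-V_{-w}\big]=\E\Big[\frac1\beta\int_{s_w}^1a(t)\,dt\Big]=\frac1\beta\int_0^1t^{1/\beta}a(t)\,dt=\E\big[s_w\,a(s_w)\big],
\]
because $s_w$ has density $t^{1/\beta-1}/\beta$. Thus, at every profile of reports, (\ref{eq:pay}) has the same expectation as the VCG salary. Each type's expected payoff from each report is therefore the same as in a fixed lottery over VCG mechanisms. By Lemma~A(i), truthful reporting is optimal.

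\medskip\noindent
{\sc Strong individual rationality.} The salary (\ref{eq:pay}) covers the worker's disutility. Let $T=\mu(f)$ and $D\subseteq T$. Removing $D$ cannot raise the objective, so
\[
\rho(T)u_f(T)-\rho(T\setminus D)u_f(T\setminus D)\ge\beta\sum_{w\in D}c_w(f).
\]
Divide by $\rho(T\setminus D)\in(0,1]$ and use $\beta\ge1$ to obtain
\begin{align}\label{eq:cost}
\sum_{w\in D}c_w(f)\le\rho(D)u_f(T)-u_f(T\setminus D).
\end{align}
Moreover,
\begin{align}\label{eq:bonus}
\sum_{w\in D}s_w\,\rho(T\setminus w)\le\sum_{w\in D}s_w\,\rho(D\setminus w)\le1-\rho(D).
\end{align}
The last inequality compares the probability that exactly one member of $D$ is absent with the probability that at least one is. Multiplying (\ref{eq:bonus}) by $u_f(T)$ and adding (\ref{eq:cost}) gives $p(D)\le\partial_Du_f(T)$.

\medskip\noindent
{\sc Efficiency.} We use the following lemma, a routine calculation that is left to Appendix~\ref{ap:miss}.

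\begin{lemma}\label{lm:sample}
If $R$ contains each worker independently with probability $t\in(0,1]$, then $\E[u(S\cap R)]\ge t^{\kappa(u)}u(S)$ for every $S$.
\end{lemma}

Fix a matching $\nu$ and a number $\tau\in(0,1/n]$. The set $R=\{w:s_w\le\tau\}$ contains each worker independently with probability $t=\tau^{1/\beta}$. Comparing $\mu$ with the matching whose teams are $\nu(f)\cap R$,
\begin{align*}
U(\mu)-C(\mu)&\ge\sum_f\rho(\mu(f))\,u_f(\mu(f))-\beta C(\mu)\\
&\ge\sum_f\rho(\nu(f)\cap R)\,u_f(\nu(f)\cap R)-\beta\sum_{w\in R}c_w(\nu(w)).
\end{align*}
Given $R$, each $s_w$ with $w\in R$ has mean $\tau/(\beta+1)$. Since $\rho(T)\ge1-\sum_{w\in T}s_w$ and $n\tau\le1$, the conditional mean of $\rho(\nu(f)\cap R)$ is at least $\beta/(\beta+1)$. Therefore
\begin{align}\label{eq:master}
\E\big[U(\mu)-C(\mu)\big]\ge\frac{\beta}{\beta+1}\sum_f\E\big[u_f(\nu(f)\cap R)\big]-\beta t\,C(\nu).
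\end{align}
Take $\tau=1/n$. Lemma~\ref{lm:sample} and $t\le1$ give the stated $\alpha$. Finally, $\beta/(\beta+1)\ge e^{-1/\beta}$, so $\alpha\ge e^{-(1+\kappa\ln n)/\beta}\ge1-(1+\kappa\ln n)/\beta$.
\end{proof}

The same mechanism gives a guarantee in which disutilities are not inflated. Recall that $u$ is {\bf subadditive} if $u(S\cup T)\le u(S)+u(T)$ for all $S$ and $T$.

\begin{corollary}
Suppose that each $u_f$ satisfies weak substitutes or is subadditive. If $j$ is a positive integer with $j^j\ge n$, then the random discount mechanism with $\beta=j$ is $(1/(j+1),1)$-efficient.
\end{corollary}

\begin{proof}
Take $\tau=j^{-j}$ in (\ref{eq:master}), so that $t=1/j$. It suffices to show that $\E[u_f(S\cap R)]\ge u_f(S)/j$. Under weak substitutes this is Lemma~\ref{lm:sample}. Under subadditivity, place each member of $S$ independently and uniformly in one of $j$ parts. Each part is distributed as $S\cap R$, and the utilities of the parts sum to at least $u_f(S)$.
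\end{proof}

Finally, say that types are {\bf one-dimensional} if $c_w(f)=\theta_w+\bar c_w(f)$, where $\bar c_w(f)\ge0$ is known and only $\theta_w\ge0$ is private. For example, commuting costs may be known while reservation wages are not. Every market with one firm is of this kind. Define
\[
\alpha^*(K,\beta):=\frac\beta K\big(1-e^{-K/\beta}\big).
\]

\begin{theorem}\label{th:one}
Let $K\ge1$ and $\beta\ge1$.
\begin{enumerate}
\item[(i)] Every market with one-dimensional types and $\kappa\le K$ has a universally strategy-proof, SIR, $(\alpha^*(K,\beta),\beta)$-efficient mechanism.
\item[(ii)] For every $\alpha>\alpha^*(K,\beta)$, there is a one-firm market with $\kappa\le K$ in which no SIR, $(\alpha,\beta)$-efficient mechanism is strategy-proof in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha^*$ for $\alpha^*(K,\beta)$.

\medskip\noindent
{\sc Attainability.} Draw $\lambda$ from $[0,\alpha^*/\beta]$ with density $\beta/(1-K\lambda)$, which integrates to one. The VCG mechanism for $h_f=\lambda u_f$ gives a tentative matching $\mu_\lambda$. For a firm $f$ with tentative team $S$, set $\bar p(w)=\lambda\,\partial_wu_f(S)$ for $w\in S$. The firm retains the first set, in a fixed order, that maximizes $u_f(T)-\bar p(T)$ over $T\subseteq S$. Retained workers are paid their VCG salaries. All others are unmatched and unpaid.

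Fix $\lambda$ and the reports of the workers other than $w$. A change in $\theta_w$ shifts the objective by the same amount at all matchings that employ $w$. So the tentative matching is the same at all reports at which $w$ is tentatively employed, and so is the decision to retain her. If she is not retained there, every report gives her zero. If she is, every report gives her the same job and salary as in the VCG mechanism. In both cases truthful reporting is optimal.

Let $T$ be the set retained from $S$. Lemma~A(i) gives $c_w(f)\le p^*(w)\le\bar p(w)$, and the choice of $T$ gives $\bar p(D)\le\partial_Du_f(T)$ for $D\subseteq T$. Hence the outcome is SIR. The surplus generated at $f$ is at least
\[
u_f(T)-\bar p(T)\ge u_f(S)-\bar p(S)\ge(1-K\lambda)u_f(S).
\]
The piecewise linear function $V(\lambda)=\max_\mu[\lambda U(\mu)-C(\mu)]$ has $V(0)=0$, and $V'(\lambda)=U(\mu_\lambda)$ at all but finitely many points. Thus, for every matching $\nu$, the expected surplus is at least
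\[
\int_0^{\alpha^*/\beta}\frac{\beta}{1-K\lambda}\,(1-K\lambda)V'(\lambda)\,d\lambda=\beta V(\alpha^*/\beta)\ge\alpha^*U(\nu)-\beta C(\nu).
\]

\medskip\noindent
{\sc Optimality.} We construct a firm that obtains a sizable output from a few workers, so that the threat of dismissal limits its wage bill. Let $t_0=e^{-1/\beta}$ and $A=t_0^K$. Put $b(t)=0$ for $t\le t_0$ and $b(t)=t^K-A$ for $t_0\le t\le1$. This function is convex and $K$-Lipschitz on $(-\infty,1]$. Let $b'$ be its left derivative. Take $n$ so large that $j:=\lceil\sqrt n\rceil\le t_0n-1$. For a team $T$ of size $k$, define
\[
u(T)=\eta(k)+b(k/n),\qquad\text{where }\ \eta(k)=A\min\Big\{1,\frac{2\ln(1+k)}{\ln n}\Big\}.
\]
Then $\eta$ is concave, $\eta(k)=A$ for $k\ge j$, and $u(W)=1$.

If $1\le k\le t_0n$, the marginal products in $T$ sum to $k[\eta(k)-\eta(k-1)]$. This is at most $u(T)$, and also at most $2/\ln n$. If $k>t_0n$, then $u(T)=(k/n)^K$ and the marginal products sum to at most $(k/n)b'(k/n)=Ku(T)$. Hence $\kappa(u)\le K$.

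We claim that every SIR outcome with team $T$ satisfies
\begin{align}\label{eq:bill}
p(T)\le b(|T|/n)+e_n,\qquad e_n:=\frac2{\ln n}+\frac j{t_0n}.
\end{align}
For $k\le t_0n$, this holds because no salary exceeds the worker's marginal product. For $k>t_0n$, the firm could keep only its $j$ lowest-paid workers, so $(1-j/k)p(T)\le b(k/n)$. As $p(T)\le1$, the claim follows.

Now take an SIR, $(\alpha,\beta)$-efficient mechanism that is strategy-proof in expectation, and fix $\varepsilon\in(0,1)$. Draw $t_w$, $w\in W$, independently and uniformly from $(0,1]$. Give $w$ the disutility $\gamma(t_w)$, where
\[
\gamma(t):=\frac{(1+\varepsilon)\,b(t)}{nt}.
\]
This function is nondecreasing and Lipschitz, with values in $[0,1]$. Fix the other draws and let $q(t)$ be the probability that $w$ is hired when $t_w=t$. By Lemma~A(ii), her expected salary at $t$ is at least $q(t)\gamma(t)+\int_t^1q(z)\gamma'(z)\,dz$. As in \cite{M81}, its average over $t$ is therefore at least $\int_0^1q(t)[\gamma(t)+t\gamma'(t)]\,dt$. Summing over workers, the hired team $T$ satisfies
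\begin{align}\label{eq:virtual}
\E[p(T)]\ge(1+\varepsilon)\,\E\Big[\frac1n\sum_{w\in T}b'(t_w)\Big].
\end{align}

Let $t_{(1)}\le\dots\le t_{(n)}$ be the ordered draws, and let $\Delta=\max_i|t_{(i)}-i/n|$. By the Glivenko--Cantelli theorem, $\E[\Delta]\to0$ as $n\to\infty$. Since $b'$ is nondecreasing,
\[
\frac1n\sum_{w\in T}b'(t_w)\ge\frac1n\sum_{i=1}^{|T|}b'(i/n-\Delta)\ge b(|T|/n-\Delta)\ge b(|T|/n)-K\Delta.
\]
Together with (\ref{eq:bill}) and (\ref{eq:virtual}), this gives $\varepsilon\,\E[b(|T|/n)]\le e_n+2K\E[\Delta]$. So the expected surplus is at most $A+o(1)$, uniformly over mechanisms.

On the other hand, $\beta\int_0^1b(t)/t\,dt=\beta(1-A)/K-A=\alpha^*-A$. Averaging (\ref{eq:eff}) over the draws, with $\nu$ employing everyone, we obtain
\[
\alpha\le A+(1+\varepsilon)(\alpha^*-A)+o(1).
\]
If $\alpha>\alpha^*$, this fails when $\varepsilon$ is small and then $n$ is large.
\end{proof}

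\section{Discussion}\label{se:di}

\subsection{The logarithmic factor}

Under weak substitutes, securing a fraction $1-\delta$ of output takes a multiplier of about $1/(2\delta)$ in Theorem~\ref{th:one}, against $(1+\ln n)/\delta$ in Theorem~\ref{th:disc}. The proof of Theorem~\ref{th:one} does not extend to multidimensional types, because a worker who would be pruned at one firm may misreport in order to be sent to another. We do not know whether the logarithm can be removed for such types. It cannot be removed by a better choice of modified utilities, random draws, or salaries.

Call a mechanism {\bf VCG-based} if there is a function $\Psi:{\cal D}^n\to\Re$ such that
\begin{align}\label{eq:psi}
\Psi(c')\ge\Psi(c)+\E\big[C(\mu;c)-C(\mu;c')\big]\qquad\forall\,c,c',
\end{align}
where $\mu$ is the matching chosen at $c$. This places no restriction on salaries. The VCG mechanism for any $h$ qualifies, with $\Psi=V$. So does the random discount mechanism, with $\Psi=\E[V]$. So does any rule that picks a lottery over matchings to maximize a report-independent score less expected disutility.

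\begin{proposition}\label{pr:log}
For arbitrarily large $n$, there is a one-firm market with $n$ workers and weak substitutes that has the following property. If a VCG-based mechanism is strategy-proof in expectation, SIR, and $(9/10,\beta)$-efficient, then $\beta\ge(\log_2n-1)/550$.
\end{proposition}

\subsection{Stability}

SIR does not protect against a firm that recruits outside its team. Contrary to a remark in Section~5.1 of \cite{BM26}, submodularity does not provide that protection even when only unmatched workers can be recruited. Take the first firm of their Example~3 on its own. It values three workers at $1$, $1$ and $2$, with total utility capped at $2$. At disutilities $(1/4,1/4,1)$, the VCG mechanism assigns it the first two workers at $3/4$ each, leaving it $1/2$. Replacing them by the third worker at a salary of $5/4$ benefits both the firm and that worker. Our guarantees concern participation, and we make no claim about stability.

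\appendix

\section{Missing proofs}\label{ap:miss}

\noindent
{\bf Proof of Lemma~\ref{lm:lean}:} (i) Given $S$, let $T$ be a minimal subset with $u(T)=u(S)$. Then $T$ is lean. Monotonicity gives $\partial_wu(S)=0$ for $w\in S\setminus T$ and $\partial_wu(S)\le\partial_wu(T)$ for $w\in T$. So the inequality at $T$ implies the one at $S$. Taking $D=S$ in (\ref{eq:sigma}) now gives $\kappa(u)\le\sigma(u)$.

(ii) Suppose that $\sigma(u)=1$. Let $S$ be lean, with distinct members $v$ and $w$. For $D=\{v,w\}$, (\ref{eq:sigma}) says that $\partial_vu(S\setminus w)\ge\partial_vu(S)>0$. Hence $S\setminus w$ is lean. Repeating the argument shows that the lean teams form a downward-closed family on which $u$ is submodular. Every team has a lean subset of equal utility, so (\ref{eq:cs}) holds with this family and $h=u$.

Conversely, suppose that (\ref{eq:cs}) holds, and let $S$ be lean. A maximizer $T$ in (\ref{eq:cs}) has $u(T)\ge h(T)=u(S)$, so $T=S$. Since $h\le u$ on $\cal R$, we get $\partial_wh(S)\ge\partial_wu(S)>0$ for all $w\in S$. By submodularity, $h$ is increasing on the subsets of $S$, and so $u=h$ there. Removing the members of $D\subseteq S$ one at a time and using submodularity gives $\partial_Du(S)\ge\sum_{w\in D}\partial_wu(S)$.\hfill$\blacksquare$

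\bigskip\noindent
{\bf Proof of Lemma~\ref{lm:sample}:} Let $\phi(t)=\E[u(S\cap R)]$. Differentiating with respect to each worker's probability of inclusion,
\[
t\phi'(t)=\E\Big[\sum_{w\in S\cap R}\partial_wu(S\cap R)\Big]\le\kappa(u)\,\phi(t).
\]
So $\phi(t)/t^{\kappa(u)}$ is nonincreasing on $(0,1]$. Its value at $t=1$ is $u(S)$.\hfill$\blacksquare$

\bigskip\noindent
{\bf Proof of Proposition~\ref{pr:log}:} Let $L$ be a large integer, $d=3L$, and $N=2^d$. Split $n=2N$ workers into two blocks $B_1$ and $B_2$, each a copy of $\{1,\dots,N\}$. For $0\le j\le d$, partition a block into consecutive intervals of length $2^j$, called intervals of level $j$. For a subset $X$ of a block, define
\[
g(X)=\max_I\ \frac{\mathrm{level}(I)}{d}\cdot\frac{|X\cap I|}{|I|},
\]
where $I$ ranges over the intervals of all levels. Then $|X|/N\le g(X)\le1$. Let $\eta(k)=\min\{1,(2/d)\log_2(1+k)\}$. Writing $T_i=T\cap B_i$, put
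\begin{align}\label{eq:hard}
u(T)=\max\Big\{g(T_1)+\frac{|T_2|}N,\ \ \frac32\,g(T_2),\ \ \eta(|T_2|)\Big\},
\end{align}
so that $u(W)=2$. If a function $v\le u$ agrees with $u$ at $T$, then $\partial_Du(T)\le\partial_Dv(T)$ for all $D\subseteq T$. Here $v$ can always be taken to be additive or to be $\eta(|T_2|)$, and both kinds satisfy weak substitutes. Hence $u$ does too.

\medskip\noindent
{\sc Wage bills.} We claim that every SIR outcome with team $T$ satisfies
\begin{align}\label{eq:small}
p(T_1)\le2/d,\qquad\text{and}\qquad p(T_2)\le3/d\ \text{ if }g(T_1)\le1/3.
\end{align}
First suppose that $p(D)\le\partial_Dg(X)$ for all $D\subseteq X$. Then $p(X)\le2/d$. This is clear if $X$ is empty. Otherwise, split an interval that attains $g(X)$ into its halves $I'$ and $I''$. We have $g(X\cap I')+g(X\cap I'')\ge2g(X)-2/d$, so
\[
p(X)\le p(X\setminus I')+p(X\setminus I'')\le2/d.
\]
This bounds $p(T_1)$ when the first term attains the maximum in (\ref{eq:hard}). In the other cases $p(T_1)=0$. It also gives $p(T_2)\le3/d$ when the second term attains the maximum. When the third does, summing marginal products gives $p(T_2)\le2/(d\ln2)\le3/d$.

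It remains to treat the case in which $g(T_1)\le1/3$ and the first term is strictly largest. If $|T_2|\ge\sqrt N$, then $\eta(|T_2|)=1$ and the first term is at most $\frac13\eta(|T_2|)+\frac23\cdot\frac32g(T_2)$, a contradiction. So $p(T_2)\le|T_2|/N\le2^{-d/2}\le3/d$. This proves (\ref{eq:small}).

\medskip\noindent
{\sc Changes in $\Psi$.} Take a mechanism as in the statement. By (\ref{eq:psi}), as a function of one worker's disutility, $\Psi$ satisfies inequality (\ref{eq:env}) below in place of $\pi$. So raising that disutility from $a$ to $b$ lowers $\Psi$ by $\int_a^bq(x)\,dx\ge0$. When $a=0$, Lemma~A(ii) shows that this decrease is at most the worker's expected salary before the change.

Start at the zero profile. Raise the disutilities of $3N/4$ members of $B_1$ to 1, one at a time, choosing each uniformly among those still at zero. By (\ref{eq:small}), a step taken when $k$ are still at zero lowers $\Psi$ by at most $2/(dk)$ in expectation. The expected total decrease is at most $(2/d)\ln4<3/d$. By Markov's inequality, the total is at most $6/d$ with probability at least $1/2$.

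The members of $B_1$ left at zero form a uniform subset $X$ of size $N/4$. By the inequality of \cite{H63} for sampling without replacement, a fixed interval $I$ has $|X\cap I|/|I|>1/4+z$ with probability at most $e^{-2z^2|I|}$. Take $z=1/12$ and sum over the $2^{2L}$ intervals of level $L$. With probability tending to one, $X$ occupies at most a third of every interval of level $L$, and hence of every higher level. Lower levels have weight at most $1/3$, so then $g(X)\le1/3$. Fix a sequence of choices for which $g(X)\le1/3$ and the decrease is at most $6/d$.

By (\ref{eq:small}) and IR, a member of $B_1$ with disutility 1 is never hired. So $g(T_1)\le1/3$ as long as the disutilities in $B_1$ stay as they are. Now raise the disutilities of $3N/4$ members of $B_2$ to $\gamma=1/(10\beta N)$. At each step choose, among the members still at zero, one with the lowest expected salary. By (\ref{eq:small}), $\Psi$ falls by at most a further $(3/d)\ln4<5/d$. Let $Q\subseteq B_2$ be the set of workers chosen.

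\medskip\noindent
{\sc Surplus.} Let $c$ equal $\gamma$ on $Q$ and zero elsewhere, and let $T$ be the team hired at $c$. Since $\Psi$ is nonincreasing, $\Psi(0)-\Psi(c)\le11/d$. By (\ref{eq:psi}), $\gamma\,\E|T\cap Q|\le\Psi(0)-\Psi(c)$. Also, $u(T)\le3/2+|T\cap Q|/N$. The expected surplus at $c$ is therefore at most $3/2+110\beta/d$. By (\ref{eq:eff}), with $\nu$ employing everyone, it is at least $9/5-1/10$. Hence $\beta\ge d/550$, and $d=\log_2n-1$.\hfill$\blacksquare$

\section{Proof of Lemma A}\label{ap:A}

(i) Fix the other reports, and evaluate $C$ at those reports and the true type of $w$. If her report leads to the matching $\mu'$, her payoff is $\sum_fh_f(\mu'(f))-C(\mu')-V_{-w}$. The last term does not depend on her report, so truthful reporting is optimal. The lower bound on $p^*(w)$ is the inequality $V\ge V_{-w}$. Removing $w$ from $\mu$ shows that $V_{-w}\ge V-\partial_wh_f(\mu(f))+c_w(f)$, which is the upper bound.

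\medskip\noindent
(ii) Let $\pi(x)$ be the worker's expected payoff from truthful reporting. For $x<x'$, the incentive constraints between these two types give
\begin{align}\label{eq:env}
(x'-x)\,q(x')\le\pi(x)-\pi(x')\le(x'-x)\,q(x).
\end{align}
So $q$ is nonincreasing. Summing over ever finer partitions gives $\pi(a)-\pi(b)=\int_a^bq(x)\,dx$. By IR, $\pi(b)\ge0$.\hfill$\blacksquare$

\end{document}
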